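\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{\textbf{Step #1.}}}}
\newcommand{\assume}[2]{\begin{center}\fbox{\parbox{0.9\textwidth}{$(\mathbf{A_{#1}})$ #2}}\end{center}}

\title{How much momentum and how much shift? Convergence of bounded iterates under the Robbins--Monro conditions for smooth subanalytic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

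\begin{document}
\maketitle

\begin{abstract}
For non-convex objectives with a \L ojasiewicz inequality and noise of bounded variance, the iterates of stochastic gradient methods are known to converge for stepsizes $n^{-p}$ with $p>2/3$. The Robbins--Monro conditions allow $p>1/2$. We show that momentum closes this gap for subanalytic objectives with locally Lipschitz gradient, a class containing all real-analytic functions. We study Alecsa's accelerated method with two inertial steps, with deterministic scalar coefficients. For every non-increasing sequence of effective stepsizes with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$, an explicit momentum schedule makes almost every bounded run converge to a single stationary point. The objective at the last iterate exceeds its limit by at most $o(1/\sum_{k\le n}\lambda_k)$. For $\lambda_n=n^{-p}$ with $1/2<p<2/3$ we also find the critical exponents of both inertial coefficients. If the averaging weight has order $n^{-m}$ and is at least $1/n$, and the shift has order $n^{-s}$, convergence holds when $m>2-2p$ and $s>1-3p/2$. If either inequality is strictly reversed, it fails with positive probability for some semialgebraic objective with Lipschitz gradient and some adapted unbiased noise of bounded variance.
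\end{abstract}

\section{Preliminaries}
We consider the unconstrained problem
\begin{equation}\label{OptPb}\tag{OptPb}
\min_{x\in\R^d}F(x),
\end{equation}
where $F$ is differentiable, possibly non-convex, and accessible through unbiased gradient estimates of bounded variance. Extending a scheme of Ghadimi and Lan \cite{GL}, Alecsa \cite{Al} introduced the method
\begin{equation}\label{SAGM}\tag{2SAGM}
\begin{cases}
z_n=(1-\tilde\gamma_n)\theta_n+\tilde\gamma_nw_n,\\
y_n=(1-\mu_n)\theta_n+\mu_nw_n,\\
w_{n+1}=w_n-\lambda_ng_n,\\
\theta_{n+1}=y_n-\alpha_ng_n,
\end{cases}
\end{equation}
where $g_n$ estimates $\nabla F(z_n)$. A small \emph{averaging weight} $\mu_n$ means strong momentum, and the \emph{shift} $\tilde\gamma_n$ determines where the gradient is evaluated. We call $\lambda_n$ the \emph{effective stepsize}.

The guarantees in \cite{Al} have the same form as those of stochastic gradient descent (\emph{SGD}): a bound on the smallest gradient, and $\liminf\|\nabla F(z_n)\|=0$ under Robbins--Monro type conditions. An analysis under the Kurdyka--\L ojasiewicz property is proposed there as future work. We ask whether the iterates converge under the Robbins--Monro conditions \cite{RM}, and whether the two inertial coefficients can achieve something that \emph{SGD} cannot. For smooth subanalytic objectives the two questions turn out to have a common answer.

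\subsection{Related works}
\textbf{Stochastic gradient descent-type optimizers}\\
Write $t_n=\lambda_1+\dots+\lambda_n$. Under a \L ojasiewicz inequality, Tadi\'c \cite{Ta} proved convergence of the iterates for $\lambda_n=n^{-p}$ with $p>3/4$. Dereich and Kassing \cite{DK} reached $p>2/3$ given enough moments. Qiu, Ma and Milzarek \cite{QMM} obtained this range under bounded variance, with constant momentum and extrapolation. Their condition is $\sum\lambda_n^2t_n^{2r}<\infty$ for some $r>1/2$. A non-convergent diffusion \cite{DK2} suggests that $2/3$ cannot be lowered, see the discussion in \cite{DK}. These works cover all \L ojasiewicz functions, a larger class than ours.

\medskip\noindent\textbf{Accelerated first-order algorithms}\\
For convex objectives, Sebbouh, Gower and Defazio \cite{SGD} proved that a stochastic heavy ball method with momentum tending to one converges almost surely, at the rate $o(1/t_n)$, under Robbins--Monro type conditions. Our main theorem is a non-convex counterpart. Haraux and Jendoubi \cite{HJ} treated analytic potentials with slowly vanishing damping, and L\'aszl\'o \cite{La} treated Nesterov's method \cite{Ne} with momentum bounded away from one. Both works are deterministic. Uniform averaging with a constant shift gives the Schedule-Free recursion \cite{SF}, whose non-convex rates are studied in \cite{CK}.

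\medskip\noindent\textbf{Lipschitz geometry of subanalytic functions}\\
Lipschitz vector fields $Y$ with $|\langle Y,\nabla F\rangle|\le C|F|$ come from the theory of Lipschitz stratifications of Mostowski \cite{Mo} and Parusi\'nski \cite{Pa}, which inspired our geometric arguments. Lai and Song \cite{LS} used such stratifications to prove convergence of bounded deterministic subgradient sequences with steps of order $1/n$; see also \cite{CS}. We obtain our fields from the finiteness principle of Fefferman and Shvartsman \cite{FS}.

\begin{table}[h]\centering
\begin{tabular}{llll}\toprule
\texttt{Articles}&\texttt{Objective}&\texttt{Momentum}&\texttt{Exponent}\\\midrule
Tadi\'c \cite{Ta}&\L ojasiewicz&none&$p>3/4$\\
Dereich \& Kassing \cite{DK}&\L ojasiewicz&none, or $\mu_n\asymp\lambda_n$&$p>2/3$\\
Qiu et al.\ \cite{QMM}&\L ojasiewicz&constant&$p>2/3$\\
Sebbouh et al.\ \cite{SGD}&convex&$\mu_n\asymp\lambda_n/t_n$&$p>1/2$\\
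This paper&subanalytic&$\mu_n\asymp\lambda_n/t_n$&$p>1/2$\\\bottomrule
\end{tabular}
\caption{Almost sure convergence of bounded iterates, for smooth objectives and $\lambda_n=n^{-p}$, $p\le1$}
\end{table}

\subsection{Notations}
The norm is Euclidean, $x_{[i]}$ is the $i^{th}$ component of $x$, and $B(r)$ is the closed ball of radius $r$ about $0$. A $C^{1,1}$ function has a Lipschitz gradient, $\partial_\xi$ is the derivative along the vector $\xi$, and $0\log0=0$. Positive constants $c,C$ may change from line to line. \emph{Definable} means globally subanalytic, and we use the basic properties of such sets from \cite{DM}. A property holds at \emph{generic} points if it holds outside a definable set of lower dimension.

\subsection{Organization of the paper}
Section \ref{S2} rewrites the algorithm and Section \ref{S3} lists the assumptions. Section \ref{S4} states the auxiliary results and the main Theorem \ref{main}. Section \ref{S5} gives examples and the sharp thresholds. Section \ref{S6} discusses limitations, and the Appendix contains the proofs.

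\subsection{The proposed approach}
\begin{itemize}
\item With strong momentum and a small shift, the noise adds little to the mechanical energy.
\item A vector field modelled on $x\log|x|$ replaces the field $x-x^*$ of convex analysis. Through a virial identity it bounds the averaged potential energy by the kinetic energy, which is dissipated.
\item Over geometrically growing time windows this gives only square summable displacements. We conclude with test functions that are martingales up to summable errors.
\end{itemize}

\section{The algorithm seen as a heavy ball type method}\label{S2}
The initial data and all coefficients are deterministic. The coefficients are scalars with $\lambda_n>0$, $\alpha_n\ge0$, $0<\mu_n\le1$ and $0\le\tilde\gamma_n\le1$, and $\tilde\gamma_n<1$ for large $n$. For such $n$ put $u_n=w_n-z_n=(1-\tilde\gamma_n)(w_n-\theta_n)$ and
\[
1-\nu_n=(1-\mu_n)\frac{1-\tilde\gamma_{n+1}}{1-\tilde\gamma_n},\qquad b_n=\tilde\gamma_{n+1}\lambda_n+(1-\tilde\gamma_{n+1})\alpha_n .
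\]
Subtracting the last two lines of \eqref{SAGM} gives
\begin{equation}\label{HB}\tag{HB}
z_{n+1}=z_n+\nu_nu_n-b_ng_n,\qquad u_{n+1}=(1-\nu_n)u_n-(\lambda_n-b_n)g_n .
\end{equation}
Thus $\nu_n$ is a friction, and $b_n$ is the part of the step that reaches $z_{n+1}$ immediately. When $\alpha_n=\mu_n\lambda_n$ we also have
\begin{equation}\label{avg}
\theta_{n+1}=(1-\mu_n)\theta_n+\mu_nw_{n+1}=(1-c_n)\theta_n+c_nz_{n+1},\qquad c_n=\frac{\mu_n}{\mu_n+\tilde\gamma_{n+1}(1-\mu_n)}\in[\mu_n,1].
\end{equation}
In this case $\mu_n=1$ gives \emph{SGD}, $\tilde\gamma_n=0$ gives the heavy ball method, and $\tilde\gamma_n=\mu_n$ gives Nesterov's method.

\section{The assumptions setting}\label{S3}
The first assumption holds for every real-analytic function and every $C^{1,1}$ semialgebraic function.
\assume1{$\nabla F$ is locally Lipschitz, and the restriction of $F$ to each closed ball is definable.}
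Let $(\F_n)$ be a filtration, $G_n=\nabla F(z_n)$ and $\delta_n=g_n-G_n$.
\assume2{$\delta_n$ is $\F_{n+1}$-measurable, $\E[\delta_n\,|\,\F_n]=0$ and $\E[\|\delta_n\|^2\,|\,\F_n]\le\sigma^2$.}
The remaining assumptions concern the coefficients for large $n$.
\assume3{$(\lambda_n)$ is non-increasing and $t_n\to\infty$.}
The next one asks for a friction that vanishes regularly and not too fast.
\assume4{$\nu_n\to0$, $b_n=o(\lambda_n)$ and $\liminf t_n\nu_n/\lambda_n>3/2$. Moreover, some positive non-increasing sequence $(\rho_n)$ satisfies $\rho_{n+1}(\lambda_n-b_n)=\nu_n+O(\nu_n^2)$.}
The essential condition is the last one. Together with $(A_4)$ it implies $\sum\lambda_n^2<\infty$.
\assume5{$\sum_nt_n(\nu_n\lambda_n+b_n^2)<\infty$.}

\section{Convergence guarantees}\label{S4}
We use three published tools.
\begin{itemize}
\item[(P)] \emph{Preparation} (\cite{LR,Pa}, as stated in \cite[Theorem 2.4]{CM}). Given finitely many definable functions of $(x,y)\in\R^j\times\R$, the space splits, up to a set of lower dimension, into finitely many definable pieces with the following property. On each piece there is a definable center $\vartheta(x)\ne y$, and each function has the form $a(x)|y-\vartheta(x)|^rU(\varphi)$. Here $\varphi$ is a bounded tuple of monomials $\varphi_i=a_i(x)|y-\vartheta(x)|^{r_i}$, the coefficients are definable, the exponents are rational, and $U$ is analytic and non-zero near the closure of the image of $\varphi$.
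\item[(FS)] \emph{Finiteness principle} (\cite[Theorem 1.1]{FS}). Let $\mathcal K$ assign a non-empty compact convex subset of $\R^d$ to each point of a metric space. If $\mathcal K$ has an $\ell$-Lipschitz selection on every set of at most $2^d$ points, then it has a global $C(d)\ell$-Lipschitz selection.
\item[(W)] \emph{Whitney's constructions} (\cite[Chapter VI]{St}, \cite[Lemma 2.1]{FS}). A positive $1$-Lipschitz function $r$ on a subset of $\R^d$ admits a smooth partition of unity $(\chi_\iota)$ of bounded overlap, with $\chi_\iota$ supported within $r(x_\iota)/2$ of a point $x_\iota$ of the subset and $\|\nabla\chi_\iota\|\le C/r(x_\iota)$. Also, let $A$ be compact and $N:A\to\R^d$ Lipschitz, with $|\langle N(x),x'-x\rangle|\le C\|x'-x\|^2$ on $A$. Then some compactly supported $C^{1,1}$ function has value $0$ and gradient $N$ on $A$.
\end{itemize}

Let $\G$ be a finite set of definable functions, extended by zero outside their domains. A vector $\xi$ at a point is \emph{$(\G,C)$-bounded} if $|\partial_\xi g|\le C|g|$ there for all $g\in\G$. It is \emph{$(\G,C)$-Euler} if $\bigl|\partial_\xi g-g\log|g|\bigr|\le C|g|$ for all $g\in\G$.

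\begin{lemma}\label{lift}
For each such set $\G$ on $\R^j$ there is a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] For $l<j$ there is a finite set $\G'$ on $\R^l$ such that, at generic $(x,y)\in\R^l\times\R^{j-l}$, every $(\G',1)$-bounded vector at $x$ is the projection of a $(\G,C)$-bounded vector at $(x,y)$.
\item[(ii)] At generic points there exists a $(\G,C)$-Euler vector.
\item[(iii)] There is a non-empty closed definable set $Z$ of dimension less than $j$ such that $\|\nabla g(x)\|\le C|g(x)|/\dist(x,Z)$ for $g\in\G$ and $x\notin Z$.
\end{enumerate}
\end{lemma}

For the next three results assume $(A_1)$ and fix a closed ball $\B$. Let $\mathcal Y$ be the set of $1$-Lipschitz fields $Y:\B\to B(1)$ with $|\langle Y,\nabla F\rangle|\le|F|$, and let $\Gamma(x)=\{Y(x):Y\in\mathcal Y\}$. The sets $\Gamma(x)$ are compact, convex and symmetric, and
\begin{equation}\label{haus}
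\Gamma(x')\subset\Gamma(x)+B(\|x-x'\|).
\end{equation}

\begin{lemma}\label{core}
Let $\varphi:U\to\B$ be definable, with $U\subset\R^j$ open. There are a finite set $\G$ and a constant $C$ such that $\partial_\xi\varphi(t)\in C\Gamma(\varphi(t))$ for generic $t\in U$ and every $(\G,1)$-bounded vector $\xi$ at $t$.
\end{lemma}

The first geometric result is our substitute for convexity. The coefficient $1$ in front of the logarithm is what allows a momentum schedule independent of $F$ and $d$.

\begin{proposition}\label{euler}
There is a constant $C$ such that for each $\varrho\in(0,1)$ some field $\xi_\varrho:\B\to B(C)$ satisfies
\[
\Lip(\xi_\varrho)\le\log(1/\varrho)+C,\qquad\bigl|\langle\xi_\varrho,\nabla F\rangle-F\log|F|\bigr|\le C(|F|+\varrho).
\]
\end{proposition}

The second one is our substitute for finite length.

\begin{proposition}\label{test}
The points of $\B$ are separated by a countable family of compactly supported $C^{1,1}$ functions $\psi$, each satisfying $|\langle\nabla\psi,\nabla F\rangle|\le C_\psi|F|$ on $\B$.
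\end{proposition}

We now return to the algorithm. Define the kinetic energy $K_n=\frac12\rho_n\|u_n\|^2$ and the total energy $E_n=F(z_n)+K_n$.

\begin{lemma}\label{descent}
Assume $(A_2)$--$(A_5)$, let $\nabla F$ be globally Lipschitz, and fix $\varepsilon\in(0,1)$. From a deterministic index on,
\[
E_{n+1}=E_n-D_n+R_n+\langle q_n,\delta_n\rangle,\qquad D_n\ge\bar D_n:=(2-\varepsilon)\nu_nK_n+b_n\|G_n\|^2,
\]
where $R_n=C(\nu_n\lambda_n+b_n^2)(\|G_n\|^2+\|\delta_n\|^2)$, and $q_n$ is $\F_n$-measurable with $\|q_n\|^2\le C\lambda_n\bar D_n$.
\end{lemma}

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_5)$. Almost surely on the event that $(z_n)$ is bounded, $z_n$ converges to a point $z_\infty$ with $\nabla F(z_\infty)=0$, and
\[
F(z_n)-F(z_\infty)\le o(1/t_n),\qquad\sum_n\lambda_n|F(z_n)-F(z_\infty)|<\infty .
\]
If $\alpha_n=\mu_n\lambda_n$, then also $\theta_n\to z_\infty$. If $F$ is coercive and $\nabla F$ is globally Lipschitz, the event has probability one.
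\end{theorem}

\section{Examples of momentum methods and sharp thresholds}\label{S5}
\begin{example}\label{ex1}\normalfont
Let $(\lambda_n)$ satisfy $(A_3)$ and $\sum\lambda_n^2<\infty$. Fix $a>3/2$ and take
\[
\mu_n=\min\{1,a\lambda_n/t_n\},\qquad\tilde\gamma_n=0,\qquad\alpha_n=\mu_n\lambda_n .
\]
Then $\nu_n=\mu_n$ and $b_n=\mu_n\lambda_n$, so $(A_4)$ holds with $\rho_{n+1}=a/t_n$. The terms in $(A_5)$ are $O(\lambda_n^2)$.
\end{example}

\begin{example}\label{ex2}\normalfont
For the same stepsizes, suppose also that $(n\lambda_n)$ is non-decreasing. Take Nesterov's coefficients $\mu_n=\tilde\gamma_n=2/(n+1)$ and any $\alpha_n=O(\mu_n\lambda_n)$. Then $\nu_n=2/(n+2)$ and $b_n=O(\lambda_n/n)$. Since $t_n\ge n\lambda_n$, assumption $(A_4)$ holds with $\rho_{n+1}=2/(n\lambda_n)$. Hardy's inequality gives $\sum\lambda_nt_n/n\le2\sum\lambda_n^2$, hence $(A_5)$.
\end{example}

\begin{corollary}
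Assume $(A_1)$ and $(A_2)$, and let $(\lambda_n)$ be non-increasing with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. The conclusions of Theorem \ref{main} hold for the method of Example \ref{ex1}. If $(n\lambda_n)$ is non-decreasing, they also hold for Nesterov's method of Example \ref{ex2}.
\end{corollary}

We next determine how much momentum is needed and how much shift is allowed. Suppose that, for large $n$,
\begin{equation}\label{power}\tag{Power}
\lambda_n=n^{-p},\qquad\mu_n=c_1n^{-m}\in[1/n,1],\qquad\tilde\gamma_n=c_2n^{-s}<1,\qquad\alpha_n=\mu_n\lambda_n,
\end{equation}
where $c_1,c_2>0$, $0\le m\le1$ and $0\le s\le\infty$. The value $s=\infty$ means $\tilde\gamma_n=0$.

\begin{theorem}\label{sharp}
Consider \eqref{power} with $1/2<p<2/3$.
\begin{enumerate}
\item[(i)] If $m>2-2p$ and $s>1-\frac32p$, then under $(A_1)$ and $(A_2)$ the conclusions of Theorem \ref{main} hold.
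\item[(ii)] If $m<2-2p$ or $s<1-\frac32p$, there are a coercive semialgebraic $C^{1,1}$ function on $\R^4$, initial data and a noise satisfying $(A_2)$ such that, with positive probability, all iterates are bounded and none of $(z_n)$, $(\theta_n)$, $(w_n)$ converges.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
Part (ii) applies to \emph{SGD}, to constant momentum, to $\mu_n\asymp\lambda_n$, and to every constant positive shift, including the Schedule-Free recursion run with these stepsizes. Within \eqref{power}, convergence holds for the whole range $1/2<p<2/3$ exactly when $m=1$ and $s\ge1/4$. Thus Nesterov's order $\mu_n\asymp1/n$ is forced by the requirement of convergence alone.
\end{remark}

\section{Conclusions}\label{S6}
\subsection{Findings}
For smooth subanalytic objectives and bounded variance, suitable momentum makes bounded runs converge under non-increasing Robbins--Monro stepsizes. Without enough momentum this is false. The averaging weight and the shift have separate critical exponents, so the two coefficients of \eqref{SAGM} play different roles.

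\subsection{Research limitations}
\begin{itemize}
\item The coefficients are deterministic scalars. The \emph{AMSGrad} stepsizes of \cite{Al} are not covered.
\item The results are asymptotic, and the limit need not be a local minimizer.
\item The counterexamples use a $C^{1,1}$ objective and a noise depending on the past. We do not claim sharpness for analytic objectives or for identically distributed noise.
\end{itemize}

\subsection{Recommendations for future research}
The equality cases in Theorem \ref{sharp} are not treated here, and the constant $3/2$ in $(A_4)$ has not been optimized. It would also be useful to allow coordinatewise adaptive coefficients, which calls for a version of Proposition \ref{test} for a varying metric.

\section{Appendix}

\subsection{Proof of Lemma \ref{lift}}
Apply (P) in the last variable $y$, and let $\G'$ consist of all the coefficients $a,a_i$. Near a generic point the coefficients and the center are smooth, and each coefficient vanishes either identically or nowhere. The function $\log|U(\varphi)|$ is bounded, and its derivative along any vector is at most $C\max_i|\partial\varphi_i|$ in absolute value.

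(i) By iteration we may take $l=j-1$. Complete a $(\G',1)$-bounded vector $\xi$ with the last component $\partial_\xi\vartheta$. Then $y-\vartheta$ has derivative zero, so every non-zero monomial has logarithmic derivative at most $1$ in absolute value. The $\varphi_i$ are bounded, so the completed vector is $(\G,C)$-bounded.

(ii) We use induction on $j$, the case $j=0$ being trivial. Complete a $(\G',C)$-Euler vector $\xi$ with the component $\partial_\xi\vartheta+(y-\vartheta)\log|y-\vartheta|$. Every non-zero monomial $f$ then satisfies $\partial f/f=\log|f|+O(1)$. In particular the $\partial\varphi_i$ are bounded, so the factor $U(\varphi)$ affects only the $O(1)$ term.

(iii) The prepared form gives $|\partial_yg|\le C|g|/|y-\vartheta(x)|$. Let $Z$ contain the closures of the non-generic set and of the graphs of the centers, and repeat this for each variable. \qed

\subsection{Proof of Lemma \ref{core}}
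Let $N=2^d$. Apply Lemma \ref{lift}(i), in the variables $(t,x_1,\dots,x_N)$, to the functions $F(x_i)$ and the components of $\varphi(t)$, $x_i-\varphi(t)$ and $x_i-x_l$. This gives a set $\G$ of functions of $t$. Take a generic $t$ and a $(\G,1)$-bounded vector $\xi$, and put $Y_0=\partial_\xi\varphi(t)$, so that $\|Y_0\|\le C$. For $x\in\B$ define the compact convex set
\[
\mathcal K(x)=\{Y:\ \|Y-Y_0\|\le C\|x-\varphi(t)\|,\ |\langle Y,\nabla F(x)\rangle|\le C|F(x)|\}.
\]
For a dense set of tuples in $\B^N$, the lift of $\xi$ provides $Y_i\in\mathcal K(x_i)$ with $\|Y_i-Y_l\|\le C\|x_i-x_l\|$. By compactness such vectors exist for all tuples. Now (FS) gives a $C$-Lipschitz selection of $\mathcal K$ on $\B$. It belongs to $C\mathcal Y$ and equals $Y_0$ at $\varphi(t)$. \qed

\subsection{Proof of Proposition \ref{euler}}
\step{I} We first find a bounded map $\xi^0$ on $\B$ such that
\begin{gather}
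\bigl|\langle\xi^0,\nabla F\rangle-F\log|F|\bigr|\le C|F|,\label{e1}\\
\xi^0(x)-\xi^0(x')-(x-x')\log\|x-x'\|\in C\bigl(\Gamma(x)+B(\|x-x'\|)\bigr).\label{e2}
\end{gather}
Take $\G$ from Lemma \ref{core} for the identity map, and add $F$ and the coordinate functions to it. At generic $x$ let $\xi^0(x)$ be a $(\G,C)$-Euler vector. These vectors are bounded and satisfy \eqref{e1}.

At a generic pair $(x,x')$, take an Euler vector $(\xi,\xi')$ for the functions $g(x)$, $g(x')$ with $g\in\G$ and the components of $x-x'$. Since $|\tau|\log(r/|\tau|)\le r$ for $|\tau|\le r$, we have
\[
\xi-\xi'=(x-x')\log\|x-x'\|+O(\|x-x'\|).
\]
The difference of two Euler vectors is $(\G,C)$-bounded. Hence $\xi-\xi^0(x)\in C\Gamma(x)$ and $\xi'-\xi^0(x')\in C\Gamma(x')$, and \eqref{haus} gives \eqref{e2}.

Choose a countable dense set whose points and pairs of distinct points are all generic. Keep $\xi^0$ on this set, and define it elsewhere by subsequential limits. Both relations pass to the limit.

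\step{II} Let $\Gamma_\varrho=\Gamma+B(\varrho)$. Let $r_j(x)$ be the least $r$ such that $\Gamma_\varrho(x)\subset V+B(r)$ for some subspace $V$ of dimension $j-1$. These widths are $1$-Lipschitz by \eqref{haus}, and $2\ge r_1\ge\dots\ge r_d\ge\varrho$. By John's ellipsoid theorem there is an orthonormal basis $e_i(x)$ in which $\Gamma_\varrho(x)$ is the box with half-sides $r_i(x)$, up to factors depending on $d$. Put
\[
P_j=\sum_{i\ge j}e_ie_i^T,\qquad W_j=\sum_{i}\bigl(\log r_{\min(i,j)}\bigr)e_ie_i^T .
\]
We construct smooth fields $\xi^1,\dots,\xi^d$ such that, with constants independent of $\varrho$,
\begin{equation}\label{e3}
\xi^j-\xi^0\in C(\Gamma_\varrho+B(r_j)),\qquad\|D\xi^j-W_j\|\le C .
\end{equation}
Then $\xi_\varrho=\xi^d$ is the required field, by \eqref{e1} and because $B(r_d)\subset C\Gamma_\varrho$ and $\|W_d\|\le\log(2/\varrho)$.

At stage $j$, take the partition (W) for the function $r_j$, and set
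\[
\ell_\iota(x)=\xi^0(x_\iota)+(x-x_\iota)\log r_j(x_\iota).
\]
Fix $x$ and write $r=r_j(x)$. If $x$ lies in the support of $\chi_\iota$, then $r_j(x_\iota)\asymp r$, and \eqref{e2} gives
\begin{equation}\label{e4}
\ell_\iota(x)-\xi^0(x)\in C(\Gamma_\varrho(x)+B(r)).
\end{equation}
For $j=1$ put $\xi^1=\sum\chi_\iota\ell_\iota$. Here $\ell_\iota(x)=\xi^0(x)+O(r)$, so \eqref{e3} follows from $\sum\nabla\chi_\iota=0$.

For $j\ge2$ write $P^\iota=P_j(x_\iota)$ and $P=P_j(x)$, and put
\[
\xi^j=\xi^{j-1}+\sum_\iota\chi_\iota P^\iota(\ell_\iota-\xi^{j-1}).
\]
By \eqref{haus}, both $P^\iota$ and $P$ map $\Gamma_\varrho(x)$ into $B(Cr)$. Thus $\|P^\iota e_i(x)\|\le Cr/r_i(x)$ for $i<j$. The two projections have equal rank, so $\|P^\iota-P\|=\|P^\iota(I-P)\|\le Cr/r_{j-1}(x)$. With \eqref{e4} and the induction hypothesis, this yields
\[
P^\iota(\ell_\iota-\xi^{j-1})(x)=P(\xi^0-\xi^{j-1})(x)+O(r).
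\]
Therefore $\xi^j-\xi^0=(I-P)(\xi^{j-1}-\xi^0)+O(r)$ at $x$. Since $I-P$ maps $\Gamma_\varrho+B(r_{j-1})$ into $C\Gamma_\varrho$, the first part of \eqref{e3} follows. The same display shows that the terms with $\nabla\chi_\iota$ contribute $O(1)$ to the derivative, so
\[
D\xi^j=W_{j-1}+\sum_\iota\chi_\iota P^\iota\bigl((\log r)I-W_{j-1}\bigr)+O(1).
\]
Replacing $P^\iota$ by $P$ changes the image of $e_i$ by at most $C(r/r')\log(r'/r)\le C$, where $r'=r_{\min(i,j-1)}(x)$. Finally, $W_{j-1}+P((\log r)I-W_{j-1})=W_j$. \qed

\subsection{Proof of Proposition \ref{test}}
Fix distinct points $a,a'\in\B$. Call a compactly supported $C^{1,1}$ function $\psi$ \emph{good on $A$} if $\psi(a)\ne\psi(a')$ and, for some $C$, we have $\nabla\psi(x)\in C\Gamma(x)$ for all $x\in A$. We show by induction on $j=\dim A$ that every compact definable set $A\subset\B$ has a good function. Taking $A=\B$ then gives a function as in the statement that separates $a$ and $a'$. Countably many such functions suffice by the Lindel\"of property, since each separates an open set of pairs.

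If $j=0$, take $\psi$ constant near each point of the finite set $A$. Now let $j\ge1$.

\step{I} Up to a set of lower dimension, $A$ is a finite union of definable $C^2$ graphs $\mathcal S=\varphi(U)$ over open subsets $U$ of coordinate $j$-planes, with $D\varphi$ bounded. To see this, split the smooth part of $A$ according to the coordinate projection with the largest Jacobian, and use cell decomposition.

For each graph, apply Lemma \ref{core}, and then Lemma \ref{lift}(iii) to $\G$ together with the entries of $D\varphi$. We obtain a closed definable set $Z\supset\partial U$ of dimension less than $j$ such that, for $t\in U\setminus Z$,
\begin{equation}\label{t1}
T_{\varphi(t)}\mathcal S\cap B(\dist(t,Z))\subset C\Gamma(\varphi(t)),\qquad\|D^2\varphi(t)\|\le C/\dist(t,Z).
\end{equation}
Let $A'\subset\B$ be a compact definable set of dimension less than $j$ that contains $a$, $a'$, the discarded part of $A$, and all the sets $\overline{\mathcal S}\setminus\mathcal S$ and $\varphi(Z\cap U)$. Following the segment from $t$ to a nearest point of $Z$ shows that
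\begin{equation}\label{t2}
\dist(\varphi(t),A')\le C\dist(t,Z).
\end{equation}
By induction some function is good on $A'$. We add the graphs one at a time.

\step{II} Suppose that $\psi$ is good on a compact set $A''$ with $A'\subset A''\subset\B$, and let $r=\dist(\cdot,A'')$. Take the partition (W) for $r$ on $\B\setminus A''$. Choose $Y_\iota\in C\mathcal Y$ that agrees with $\nabla\psi$ at a point of $A''$ nearest to $x_\iota$. Then $\|Y_\iota-\nabla\psi\|\le Cr$ on the support of $\chi_\iota$. Hence the field
\[
H=\sum_\iota\chi_\iota(Y_\iota-\nabla\psi),
\]
extended by zero to $A''$, is Lipschitz and satisfies $\|H\|\le Cr$ and $\nabla\psi+H\in C\Gamma$.

Let $N$ be the component of $H$ normal to $\mathcal S$ on $\mathcal S\setminus A''$, and let $N=0$ on $A''$. By \eqref{t1} and \eqref{t2} the tangential component of $H$ lies in $C\Gamma$. So $\nabla\psi+N\in C\Gamma$ on the compact set $A''\cup\mathcal S$.

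We check the hypotheses of the extension in (W) for two points $x,x'$ of this set. Fix a small $c>0$. If $\|x-x'\|\ge c\,r(x)$, both $N(x)$ and $N(x')$ are $O(\|x-x'\|)$, which suffices. Otherwise $x=\varphi(t)$ and $x'=\varphi(t')$ lie in $\mathcal S\setminus A''$, and $\|t-t'\|\le\dist(t,Z)/2$ by \eqref{t2}. On the segment $[t,t']$ we then have $\|D^2\varphi\|\le C/r(x)$. So the normal projections at $x$ and $x'$ differ by $O(\|x-x'\|/r(x))$, and the normal part of $x'-x$ at $x$ is $O(\|x-x'\|^2/r(x))$. Since $H$ is Lipschitz and $\|H(x)\|\le Cr(x)$, both hypotheses follow.

Adding the resulting extension to $\psi$ preserves the values at $a$ and $a'$, and gives a function that is good on $A''\cup\mathcal S$. \qed

\subsection{Proof of Lemma \ref{descent}}
By $(A_4)$ we have $\nu_n\le(1+o(1))\rho_n\lambda_n$, so
\begin{equation}\label{kin}
\nu_n\|u_n\|^2\le(2+o(1))\lambda_nK_n .
\end{equation}
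Let $L=\Lip(\nabla F)$ and $\hat\nu_n=\rho_{n+1}(1-\nu_n)(\lambda_n-b_n)=\nu_n+O(\nu_n^2)$. From \eqref{HB} and $\rho_{n+1}\le\rho_n$,
\begin{align*}
F(z_{n+1})&\le F(z_n)+\langle G_n,\nu_nu_n-b_ng_n\rangle+L\nu_n^2\|u_n\|^2+Lb_n^2\|g_n\|^2,\\
K_{n+1}&\le(1-\nu_n)^2K_n-\hat\nu_n\langle u_n,g_n\rangle+C\nu_n\lambda_n\|g_n\|^2 .
\end{align*}
Add these inequalities and put $q_n=-b_nG_n-\hat\nu_nu_n$. Since $\lambda_n,\nu_n\to0$, inequality \eqref{kin} gives $\nu_n^2\|u_n\|^2=o(\nu_nK_n)$ and
\[
|(\nu_n-\hat\nu_n)\langle u_n,G_n\rangle|\le C\nu_n^3\|u_n\|^2/\lambda_n+C\nu_n\lambda_n\|G_n\|^2\le o(\nu_nK_n)+C\nu_n\lambda_n\|G_n\|^2 .
\]
Thus $E_{n+1}\le E_n-\bar D_n+R_n+\langle q_n,\delta_n\rangle$, and we define $D_n$ by equality. The bound on $q_n$ also follows from \eqref{kin}. \qed

\subsection{Proof of Theorem \ref{main}}
If $F$ is coercive with Lipschitz gradient, then $\|G_n\|^2\le C(E_n-\inf F)$. By Lemma \ref{descent} and the Robbins--Siegmund theorem \cite{RS}, $E_n$ converges almost surely, so $(z_n)$ is bounded.

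In general, fix a ball $\B$. It is enough to work on the event that all $z_n$ lie in $\B$. Multiply $F$ by a smooth cut-off equal to $1$ near $\B$, and run the algorithm with the same noise $(\delta_n)$. Nothing changes on this event. So we may assume that $F$ and $\nabla F$ are bounded and that $\nabla F$ is Lipschitz. We extend the fields $\xi_\varrho$ to $\R^d$ by composing them with the projection onto $\B$.

Fix $a>3/2$ with $t_n\nu_n\ge a\lambda_n$ for large $n$, and a small $\varepsilon>0$ depending only on $a$. All indices below are large. Constants may depend on $\varepsilon$ and, in pathwise statements, on the sample path. The constants in $O(\varepsilon)$ are absolute. We write $S_n$ or $S_k$ for any non-negative sequence that is almost surely summable. Note that
\begin{equation}\label{basic}
\nu_n\le C\lambda_n,\qquad\rho_n\ge c/t_n,\qquad\lambda_nK_n\le\frac{t_nD_n}{(2-\varepsilon)a}\le t_nD_n .
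\end{equation}

\step{I} \emph{The noise in the energy.} By $(A_5)$, $\sum t_n\E R_n<\infty$. Since $E_n$ is bounded below, Lemma \ref{descent} shows that $E_n$ converges and $\sum D_n<\infty$ almost surely. Put
\[
T_k=(1+\varepsilon)^k,\quad J_k=\{n:T_k\le t_n<T_{k+1}\},\quad a_k=T_k\max_{J_k}\lambda_n,\quad d_k=\sum_{J_k}D_n .
\]
Monotonicity of $\lambda_n$ gives $a_k\le C\sum_{J_{k-1}}\lambda_n^2$, so $\sum a_k<\infty$. Let $\omega_k'$ be the maximum of $|\sum_I\langle q_n,\delta_n\rangle|$ over the intervals $I\subset J_k$, and let $\omega_k=\omega_k'+\sum_{J_k}R_n$. We claim that almost surely, for all $N$,
\begin{equation}\label{mart}
\sum_{k\le N}T_k\omega_k\le C\Bigl(1+\sum_{k\le N}T_kd_k\Bigr)^{4/5}.
\end{equation}
Let $\mathbf 1_{n,i}$ be the indicator of the $\F_n$-measurable event $\{\sum_{l\le n}t_l\bar D_l\le4^i\}$. Define $\omega'_{k,i}$ like $\omega_k'$, with $q_n\mathbf 1_{n,i}$ in place of $q_n$. The martingale inequality $\E\max|M|\le C\,\E\langle M\rangle^{1/2}$ and the Cauchy--Schwarz inequality give
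\[
\E\sum_kT_k\omega'_{k,i}\le C\,\E\sum_k\Bigl(a_k\sum_{J_k}t_n\bar D_n\mathbf 1_{n,i}\Bigr)^{1/2}\le C2^i .
\]
By the Borel--Cantelli lemma, $\sum_kT_k\omega'_{k,i}\le C3^i$ for all $i$. Take the least $i\ge0$ for which the indicators equal $1$ up to the end of $J_N$. Since $3<4^{4/5}$, this proves \eqref{mart}. In particular $\omega_k=O(T_k^{-1/5})$.

\step{II} \emph{A virial inequality.} We remove from $z_n$ the noise that reaches it directly. Starting from zero at a large index, let $e_{n+1}=(1-\lambda_n)e_n-b_n\delta_n$. Then
\[
\E\bigl[t_n\|e_{n+1}\|^2\,|\,\F_n\bigr]\le t_{n-1}\|e_n\|^2-(t_n-1)\lambda_n\|e_n\|^2+\sigma^2t_nb_n^2 .
\]
By $(A_5)$ and \cite{RS}, $e_n\to0$ and $\sum t_n\lambda_n\|e_n\|^2<\infty$. Put $x_n=z_n-e_n$ and $v_n=w_n-x_n=u_n+e_n$. Then
\[
\Delta_n:=x_{n+1}-x_n=\nu_nu_n-b_nG_n+\lambda_ne_n,\qquad\|v_{n+1}\|\le\|u_n\|+\|e_n\|+C\lambda_n(1+\|\delta_n\|).
\]
From \eqref{kin} and \eqref{basic} we get
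\begin{equation}\label{speed}
\frac{t_n}{\lambda_n}\|\Delta_n\|^2+\frac{\lambda_n}{t_n}\|v_n\|^2\le Ct_nD_n+S_n .
\end{equation}
Since $1/\nu_n\le t_n/\lambda_n$ and $b_n=o(\lambda_n)$, each of $\|\Delta_n\|^2/\nu_n$ and $\nu_n\|v_{n+1}\|^2$ is at most $(1+\varepsilon)\nu_n\|u_n\|^2+o(t_nD_n)+S_n$. Therefore
\begin{equation}\label{Q}
Q_n:=\|\Delta_n\|\|v_{n+1}\|+\lambda_n\|e_n\|\|G_n\|\le2\lambda_nK_n+3\varepsilon t_nD_n+\frac{\lambda_n}{t_n}\|G_n\|^2+S_n .
\end{equation}
For a Lipschitz field $Y$, let $V_n=\langle Y(x_n),v_n\rangle$. Since $v_{n+1}=v_n-\Delta_n-\lambda_ng_n$, we have
\[
V_{n+1}-V_n=\langle Y(x_{n+1})-Y(x_n),v_{n+1}\rangle-\langle Y(x_n),\Delta_n+\lambda_ng_n\rangle,
\]
and hence
\begin{equation}\label{virial}
\bigl|V_{n+1}-V_n+\langle Y(x_n),\Delta_n+\lambda_n\delta_n\rangle+\lambda_n\langle Y(z_n),G_n\rangle\bigr|\le\Lip(Y)\,Q_n .
\end{equation}

\step{III} \emph{The limit of the energy.} Take $Y=\nabla F$ in \eqref{virial}, divide by $t_n$ and sum. The energy $K_n$ is bounded, so $V_n=O(\sqrt{t_n})$, and the terms with $V$ have bounded sums by Abel summation. The martingale converges. Also $\|\Delta_n\|/t_n\le\|\Delta_n\|^2/\lambda_n+\lambda_n/t_n^2$ is summable, and $Q_n/t_n\le S_n+\lambda_n\|G_n\|^2/t_n^2$. The last term can be absorbed, and with \eqref{basic} we find
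\begin{equation}\label{grad}
\sum_n\frac{\lambda_n}{t_n}\bigl(\|G_n\|^2+K_n\bigr)<\infty .
\end{equation}
Since $\sum\lambda_n/t_n=\infty$, both $G_n$ and $K_n$ tend to zero along a subsequence. So $\lim E_n$ is a critical value of $F$ on $\B$. By definability there are finitely many of these. We fix one, normalize it to $0$, and work on the event $E_n\to0$. The objects of Propositions \ref{euler} and \ref{test} for this level are deterministic.

\step{IV} \emph{The rate of dissipation.} Write $\hat d_k=\sum_{l\ge k}d_l$ and $\hat\omega_k=\sum_{l\ge k}\omega_l$. Summing the identity of Lemma \ref{descent} from $n\in J_k$ to infinity gives
\begin{equation}\label{level}
E_n\ge\hat d_{k+1}-\hat\omega_k,\qquad|E_n|\le\mathcal E_k:=\hat d_k+\hat\omega_k+T_k^{-2}\to0 .
\end{equation}
Let $\Lambda=\log(1/\mathcal E_k)$ and $\varrho_i=\exp(-(1+\varepsilon)^i)$. Choose $i$ with $\Lambda\le(1+\varepsilon)^i<(1+\varepsilon)\Lambda$. Then $i\le C\log k$ with a deterministic constant. Put $Y=-\xi_{\varrho_i}/\Lambda$, so that $\Lip(Y)\le1+2\varepsilon$ and $\|Y\|\le C/\Lambda$.

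Every real number $f\le\mathcal E_k$ satisfies $f\log(\mathcal E_k/|f|)\ge-\mathcal E_k$. For $n\in J_k$ we have $F(z_n)\le\mathcal E_k$ and $|F(z_n)|\le\mathcal E_k+K_n$. Proposition \ref{euler} thus gives
\begin{equation}\label{convex}
F(z_n)\le\langle Y(z_n),G_n\rangle+C(\mathcal E_k+K_n)/\Lambda .
\end{equation}
The index $i$ depends on the future, so we control all its possible values. Let $M_k$ be the maximum of $|\sum_I\lambda_n\langle\xi_{\varrho_i}(x_n),\delta_n\rangle|$ over $0\le i\le C\log k$ and intervals $I\subset J_k$. Doob's inequality gives $\E M_k^2\le Ca_k\log k$. By Cauchy--Schwarz, $\sum M_k/k<\infty$ almost surely.

By \eqref{speed} and averaging, there are $n',n''\in J_k$, with $t_{n'}$ in the first and $t_{n''}$ in the last $\varepsilon$-fraction of $[T_k,T_{k+1})$, such that
\begin{equation}\label{ends}
\|v_{n'}\|+\|v_{n''}\|+\sum_{J_k}\|\Delta_n\|\le C(T_kd_k+S_k)^{1/2}.
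\end{equation}
Sum \eqref{virial} over $n'\le n<n''$. Using $E_n=F(z_n)+K_n$, \eqref{convex}, \eqref{Q}, \eqref{grad} and \eqref{ends}, we obtain
\[
\sum_{n=n'}^{n''-1}\lambda_nE_n\le3\sum_{J_k}\lambda_nK_n+O(\varepsilon)T_kd_k+o(T_k\mathcal E_k)+S_k+\frac C{\Lambda^2}+\frac{CM_k}\Lambda .
\]
If $\mathcal E_k\le T_k^{-1/2}$, then $\Lambda\ge ck$ and the last two terms can be included in $S_k$. Otherwise they are $o(T_k\mathcal E_k)$, since $M_k=o(k)$. By \eqref{basic}, the first term on the right is at most $(\frac3{2a}+O(\varepsilon))T_kd_k$. By \eqref{level}, the left side is at least $(1-3\varepsilon)(T_{k+1}-T_k)\hat d_{k+1}-T_k\hat\omega_k$. Recall that $a>3/2$ and $\mathcal E_k=\hat d_{k+1}+d_k+\hat\omega_k+T_k^{-2}$. For $\varepsilon$ small enough there is therefore $\beta<1$ with
\begin{equation}\label{rec}
(T_{k+1}-T_k)\hat d_{k+1}\le\beta T_kd_k+CT_k\hat\omega_k+S_k .
\end{equation}

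Let $H_N=\sum_kT_{\min(k,N)}d_k$, which is finite. It is the average of the partial sums $\sum_{k\le l}T_kd_k$, $l\ge N$, with the probability weights $T_N(1/T_l-1/T_{l+1})$. The same holds with $\omega_k$ in place of $d_k$. So \eqref{mart} and Jensen's inequality give
\[
\sum_{k<N}T_k\hat\omega_k\le C\sum_kT_{\min(k,N)}\omega_k\le C(1+H_N)^{4/5}.
\]
The left sides of \eqref{rec} for $k<N$ add up to $H_N-O(1)$. Hence $(1-\beta)H_N\le C(1+H_N)^{4/5}$, and $(H_N)$ is bounded. Consequently $\sum T_k(d_k+\omega_k)<\infty$ and $\sum T_k\mathcal E_k<\infty$. With \eqref{basic}, \eqref{Q}, \eqref{grad} and \eqref{level}, this gives
\begin{equation}\label{sums}
F(z_n)\le E_n=o(1/t_n),\qquad\sum_n\bigl(\lambda_n|F(z_n)|+Q_n\bigr)<\infty .
\end{equation}

\step{V} \emph{Convergence.} Let $\psi$ be one of the functions of Proposition \ref{test}, and take $Y=\nabla\psi$ in \eqref{virial}. The sequence $\Psi_n=\psi(x_n)+\langle\nabla\psi(x_n),v_n\rangle$ satisfies
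\[
\Psi_{n+1}-\Psi_n=-\lambda_n\langle\nabla\psi(x_n),\delta_n\rangle+O\bigl(\lambda_n|F(z_n)|+Q_n+\|\Delta_n\|^2\bigr).
\]
The martingale converges because $\sum\lambda_n^2<\infty$. The remainder is summable by \eqref{speed} and \eqref{sums}. So $\Psi_n$ converges. The right side of \eqref{ends} tends to zero, so $\psi(x_n)-\Psi_{n'}\to0$ uniformly for $n\in J_k$. Thus $\psi(x_n)$ converges, almost surely for all $\psi$ in the countable family.

The cluster points of $(x_n)$ lie in $\B$, where the family separates points. Hence $x_n$, and with it $z_n$, converges to some $z_\infty$. By \eqref{grad} this point is stationary and $F(z_\infty)=0$, so \eqref{sums} gives the stated estimates. Finally, $\sum\nu_n=\infty$ and $\tilde\gamma_{n+1}\le b_n/\lambda_n\to0$ imply $\sum\mu_n=\infty$. When $\alpha_n=\mu_n\lambda_n$, identity \eqref{avg} then gives $\theta_n\to z_\infty$. \qed

\subsection{Proof of Theorem \ref{sharp}}
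Under \eqref{power} we have $\nu_n\sim\mu_n$, $\nu_n\le1$, $b_n\asymp\lambda_n(\mu_n+\tilde\gamma_n)$ and $t_n\sim n^{1-p}/(1-p)$.

In (i) the two inequalities give $(A_5)$. They also imply $m>p$ and $s>0$, so $\nu_n\to0$ and $b_n=o(\lambda_n)$. Moreover $\liminf t_n\nu_n/\lambda_n\ge1/(1-p)>2$. The sequence $\rho_{n+1}=\nu_n/(\lambda_n-b_n)\sim c_1n^{p-m}$ is eventually decreasing, since its logarithmic derivative in $n$ is $(p-m+o(1))/n$. So Theorem \ref{main} applies.

For (ii) we use two coordinates as switches. Rare large noise values flip them, and their positions steer the other two coordinates.

\step{I} \emph{The objective.} By hypothesis, $m^*:=\max\{p,\min\{m,p+2s\}\}<2-2p$. Choose an even integer $M$ so large that $\kappa=(1-p)/(2M+1)$ satisfies $14\kappa<2-2p-m^*$. We distinguish \emph{Case A}, $m\le p+2s$, from \emph{Case B}, $m>p+2s$.

Let $\phi,\chi$ be piecewise polynomial $C^2$ functions, with $\phi(t)=\operatorname{sign}t$ for $|t|\ge1$. In Case A let $\chi=0$. In Case B let $\chi$ have compact support and equal $\frac12(|t|-2)^2$ for $1\le|t|\le3$. With $h=x_{[3]}^M$, set
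\[
F(x)=h^2\bigl[\phi(x_{[1]}/h)+x_{[4]}\,\phi(x_{[2]}/h)+\chi(x_{[1]}/h)+\chi(x_{[2]}/h)\bigr],
\]
and $F=0$ where $h=0$. For $h>0$, the functions $h^2\phi(t/h)$ and $h^2\chi(t/h)$ of $(t,h)$ have first derivatives $O(h)$ and bounded second derivatives. So $F$ is semialgebraic with locally Lipschitz gradient. A semialgebraic modification outside $[-1,1]^4$ makes it coercive and $C^{1,1}$. Put
\[
h_n=z_{n,[3]}^M,\qquad\bar h_n=n^{-M\kappa},\qquad H_n=n^\kappa\,\bar h_n\max\{1,\sqrt{\lambda_n/\mu_n}\},
\]
so that $\lambda_n\bar h_n^2=n^{-1+\kappa}$ and $H_n\to0$. Define the tracking errors
\[
\epsilon_{n,1}=\log(n^\kappa w_{n,[3]}),\qquad\epsilon_{n,2}=w_{n,[4]}-\tfrac14\sin\log\log n .
\]

\step{II} \emph{The noise.} Fix a large $n_0$. Choose the initial point $w=\theta$ so that both errors vanish at $n=n_0$. Let its first two components equal $H_{n_0}$ in Case A and $2h_{n_0}$ in Case B. Before time $n_0$, let $\delta_n=\pm\nabla F(z_1)$ with independent fair signs. With positive probability all these $g_n$ vanish, and the state is unchanged at time $n_0$.

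For $n\ge n_0$, let $\Omega_n$ be independent random variables, equal to $1$ with probability $n^{-1+5\kappa}$, to $-n^{6\kappa}$ with probability $n^{-1-\kappa}$, and to $0$ otherwise. Then $\E\Omega_n=0$ and $\E\Omega_n^2\le2n^{-1+11\kappa}$. Set $\delta_n=\Omega_n\zeta_n$, where $\zeta_n$ is $\F_n$-measurable, acts on the first two coordinates, and is chosen as follows.

Regard $n_0$ as the first \emph{command}, with signs $\varsigma_1=\varsigma_2=1$. If the last command was at time $n'$, put $\zeta_n=0$ for $n<n'+(n')^{1-4\kappa}$. The first later time with $\Omega_n=1$ is the next command. It selects the new signs $\varsigma_i=\operatorname{sign}\epsilon_{n,i}$, where $\operatorname{sign}0=1$. While waiting for it, choose $\zeta_n$ so that $\Omega_n=1$ would produce
\[
w_{n+1,[i]}=\varsigma_iH_n\quad\text{(Case A)},\qquad z_{n+1,[i]}=2\varsigma_ih_{n+1}\quad\text{(Case B)},\qquad i=1,2 .
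\]
Step III shows that this requires $\|\zeta_n\|\le CH_n/\lambda_n$ in Case A and $\|\zeta_n\|\le C\bar h_n/b_n$ in Case B. If the prescription is undefined or exceeds this bound, put $\zeta_n=0$. In both cases $\|\zeta_n\|^2\le Cn^{m^*+2p-1+3\kappa}$, so $(A_2)$ holds by the choice of $\kappa$.

Outside an event of probability at most $\sum_{n\ge n_0}(n^{-1-\kappa}+e^{-cn^\kappa})<1$, no $\Omega_n$ is negative and every interval $[n,n+n^{1-4\kappa}]$ contains an index with value $1$. We work on this event, intersected with the event that the state is unchanged at time $n_0$. Consecutive commands near time $n$ are then $\asymp n^{1-4\kappa}$ steps apart.

We prove by induction that $|\epsilon_{n,i}|\le1/100$. As long as this holds, \eqref{avg} and $\mu_n\ge1/n$ give
\[
n^\kappa\theta_{n,[3]},\ n^\kappa z_{n,[3]}\in[1/2,4],\qquad|z_{n,[4]}|\le1/2,\qquad h_n\asymp\bar h_n .
\]

\step{III} \emph{The switches.} We consider a coordinate $i\in\{1,2\}$ and omit it from the notation.

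\emph{Case A.} Suppose that at a command $|w|,|\theta|\le2H$, where $H$ is the current value of $H_n$. By symmetry of the argument, let the command set $w=H$. The derivative $\partial_iF$ is $O(\bar h_n)$ and vanishes outside a strip $|z|\le C\bar h_n=o(H)$. Since $m\le p+2s$, we have $b_n\le C(\mu_n+\sqrt{\mu_n\lambda_n})$, so $b_n\bar h_n=o(\mu_nH)$.

While $|w-H|\le H/8$ and $z\le3H/4$, relation \eqref{HB} therefore gives $z_{n+1}-z_n\ge\mu_nH/16$. Hence $z$ spends at most $1+C\bar h_n/(\mu_nH)$ steps in the strip. The total change of $w$ is at most
\[
C\lambda_n\bar h_n+\frac{C\lambda_n\bar h_n^2}{\mu_nH}=o(H),
\]
so the condition on $w$ persists. After $O(1/\mu_n)=o(n^{1-4\kappa})$ steps we have $z>3H/4$. From then on $\partial_iF=0$ and $z$ moves towards $w$. Thus $\varsigma_iz_n\ge h_n$ until the next command. At that time $w$ and $\theta$ both equal $(1+o(1))H$, which restores the initial supposition.

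\emph{Case B.} We claim that $|z_n-2\varsigma_ih_n|\le h_n/100$ at all times. This holds just after a command. If it holds up to time $n$, then $|z_l|\le C\bar h_l$ for $n_0\le l\le n$. The second form of \eqref{avg}, with $c_l\ge1/l$ and $M\kappa<1/4$, gives $|\theta_n|\le2C\bar h_n$. Since $u_n=(1-\tilde\gamma_n)(z_n-\theta_n)/\tilde\gamma_n$ and $m>p+2s$,
\[
\nu_n|u_n|\le C\mu_n\bar h_n/\tilde\gamma_n=o(b_nh_n).
\]
Also $\mu_n=o(b_n)$ and $\partial_3F(z_n)=o(n^{-\kappa})$, so the third coordinate of \eqref{HB} gives $|h_{n+1}-h_n|=o(b_nh_n)$. Here $\partial_iF=z_n-2\varsigma_ih_n$. Between commands we therefore have
\[
|z_{n+1}-2\varsigma_ih_{n+1}|\le(1-b_n)h_n/100+o(b_nh_n)\le h_{n+1}/100,
\]
which proves the claim.

\step{IV} \emph{The steered coordinates.} Apart from a vanishing fraction of the steps between two commands, Step III gives
\[
\partial_3F(z_n)=\frac{2Mh_n^2}{z_{n,[3]}}\bigl(\varsigma_1+\varsigma_2z_{n,[4]}+\tau_n\bigr),\quad|\tau_n|\le\tfrac1{50},\qquad\partial_4F(z_n)=\varsigma_2h_n^2 .
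\]
The targets contribute $O(1/n)$ to the increments of the errors. So on these steps $\epsilon_{n,1}$ moves in the direction $-\varsigma_1$ by an amount $\asymp n^{-1+3\kappa}$, and $\epsilon_{n,2}$ moves in the direction $-\varsigma_2$ by an amount $\asymp n^{-1+\kappa}$. The same upper bounds hold on the remaining steps.

Between two commands, each error thus varies by $O(n^{-\kappa})$, and its net change is opposite to the sign selected at the first of them. It follows that $|\epsilon_{n,i}|\le Cn_0^{-\kappa}\le1/200$, which closes the induction.

All iterates stay in $[-1,1]^4$, and $w_{n,[4]}$ stays within $1/100$ of $\frac14\sin\log\log n$. The increments of this target are $o(\mu_n)$. By \eqref{avg}, $\theta_{n,[4]}$ and $z_{n,[4]}$ stay within $1/100+o(1)$ of it as well. Hence none of the three sequences converges. \qed

\end{document}
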